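# Pure Equilibria of Reward-Rate Congestion Games: A Classification of Action Sets and a Logarithmic Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a reward-rate congestion game, each agent picks a set of resources and is paid its total reward divided by its total execution time. The Dinkelbach transformation turns such a game into a potential game, but it changes the equilibria. We determine when the untransformed game is guaranteed to have a pure Nash equilibrium, assuming that rewards and times are positive and that congestion never raises a reward or shortens a time. Exactly two kinds of action sets give this guarantee: those in which every available resource can be used alone, and those consisting of a mandatory set together with any selection of optional resources. When every action set is of one of these kinds, an improvement path of polynomial length leads from every profile to an equilibrium, and a decentralized Dinkelbach dynamics converges almost surely, although no potential need exist. For every other action set, at most four agents holding copies of it suffice to destroy existence, and deciding existence is NP-complete. We then consider arbitrary actions of at most $s\ge2$ resources, with time elasticity at most $p$ and reward elasticity at most $q$, where $p+q>0$. A $(1700\ln s)^{p+q}$-approximate pure equilibrium always exists, whereas for $s\ge64$ a $\lfloor\frac16\log_2 s\rfloor^{p+q}$-approximate one may not. The same bounds hold for additive congestion games with player-specific polynomial costs having nonnegative coefficients, with the degree as exponent.

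**Index Terms:** Reward-rate congestion games, pure Nash equilibria, weakly acyclic games, approximate equilibria, task allocation.

## I. Introduction

The use of congestion games in multi-agent control rests on Rosenthal's theorem: when payoffs add across resources, a pure Nash equilibrium exists for all action sets, and selfish improvements lead to one [1], [2]. Agents that work through a stream of tasks, however, care about reward per unit time. This is the standard criterion of foraging theory [3], and it has been used to design task selection for autonomous vehicles [4].

Abdelraouf, Srivastava, and Gupta [5] recently introduced congestion games with this criterion. They showed that the Dinkelbach transformation [6], which replaces $R_i/T_i$ by $R_i-\rho T_i$, gives an exact potential game for each fixed $\rho$. They also showed that an equilibrium of the transformed game is an equilibrium of the reward-rate game if every agent earns exactly the rate $\rho$. With finitely many agents this condition is exceptional. It thus remains open whether rate-maximizing agents have an equilibrium, and whether they can reach one.

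Existing results for games without a potential do not answer this question. Milchtaich [7] proved existence for singleton games with player-specific payoffs. Ackermann, Röglin, and Vöcking [8] extended this to bases of matroids and showed that the matroid property is maximal for additive costs. Byde, Polukarov, and Jennings [9] allow non-additive utilities, provided the preference between two resources does not depend on what else is used. Ratios violate this condition. Other non-additive models, such as mixtures of sums and bottlenecks, are studied in [10], [11]. For approximate equilibria, weighted games with polynomial costs of degree $d$ admit the factor $d$ [12], and the factor must grow with $d$ [13]. Vanishing errors are known for certain large games with a fixed set of resources [14]. These approximate existence results use potential functions for additive payoffs.

This paper makes three contributions, all for positive rewards and times that do not improve with congestion. First, we prove that pure equilibria exist when each agent either can use any one of its tasks alone or freely adds optional tasks to a mandatory set. The second case is a competitive version of the diet model of foraging theory [3]. An equilibrium is computable in polynomial time and is reached almost surely when each agent keeps its own Dinkelbach parameter. Second, we prove that these two structures are the only ones with this guarantee. Every other structure, used on its own, admits games without pure equilibria and makes existence NP-complete. This includes very small matroids, so the boundary differs from that of [8]. Third, for arbitrary actions of size at most $s$ and elasticities at most $p$ and $q$, we show that the best guaranteed approximation factor is $(\Theta(\log s))^{p+q}$. In particular, no constant factor can be guaranteed even for constant rewards and linear times.

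## II. Reward-Rate Games and Action Structures

Let $\mathcal N=\{1,\dots,N\}$ be the set of agents and let $\mathcal E$ be a set of $m$ resources. Agent $i$ chooses an action $a_i$ from a nonempty family $\mathcal A_i$ of nonempty subsets of $\mathcal E$. The load $n_e(a)$ is the number of agents using $e$ in the profile $a$. At load $k$, each user of $e$ receives the reward $r_e(k)$ and spends the time $t_e(k)$. The following assumption holds throughout.

**Assumption 1.** For every $e$, the functions $r_e$ and $t_e$ are positive on $\{1,2,\dots\}$, $r_e$ is nonincreasing, and $t_e$ is nondecreasing.

For a nonempty set $S$ and a load vector $\ell$ with $\ell_e\ge1$ on $S$, define
$$
T(S,\ell)=\sum_{e\in S}t_e(\ell_e),\qquad 
J(S,\ell)=\frac{\sum_{e\in S}r_e(\ell_e)}{T(S,\ell)},\qquad
Q^\rho(S,\ell)=\sum_{e\in S}\bigl[r_e(\ell_e)-\rho\,t_e(\ell_e)\bigr].
$$
We write $\pi_e(k)=r_e(k)/t_e(k)$. Both $\pi_e$ and $J(S,\cdot)$ are nonincreasing.

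The payoff of agent $i$ is $J_i(a)=J(a_i,n(a))$. If the agent deviates to $S$, it earns $J(S,\ell^i)$, where
$$
\ell^i_e=1+|\{j\ne i:e\in a_j\}|.
$$
A profile is an *$\alpha$-approximate pure equilibrium* if $J(S,\ell^i)\le\alpha J_i(a)$ for all $i$ and all $S\in\mathcal A_i$. For $\alpha=1$ it is a *pure equilibrium*. An *improvement path* is a sequence of unilateral deviations, each of which strictly raises the deviator's payoff. In algorithmic statements, the values $r_e(k)$ and $t_e(k)$ for $k\le N$ are rational and are part of the input.

We use two elementary facts. The first is the Dinkelbach identity
$$
J(S,\ell)-\rho=\frac{Q^\rho(S,\ell)}{T(S,\ell)}. \tag{1}
$$
The second is the *averaging property*. Let $\chi_S$ denote the incidence vector of $S$. If $\chi_S=\sum_j\lambda_j\chi_{S_j}$ with all $\lambda_j>0$, then $J(S,\ell)$ is the mean of the rates $J(S_j,\ell)$ with the positive weights $\lambda_jT(S_j,\ell)$.

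An *action structure* is a nonempty finite family $\mathcal S$ of nonempty finite sets, with ground set $U=\bigcup_{S\in\mathcal S}S$. We call $\mathcal S$

- *single-task* if $\{u\}\in\mathcal S$ for every $u\in U$;
- *free-selection* if $\mathcal S=\{S:C\subseteq S\subseteq U\}$ for some nonempty $C\subseteq U$;
- *admissible* if it is of one of these two kinds.

An action set is a *copy* of $\mathcal S$ if it is the image of $\mathcal S$ under an injection $U\to\mathcal E$. The image of $u$ then has *role* $u$ for that agent. Different agents may use different injections.

## III. Existence and Dinkelbach Improvement Dynamics

Games with admissible action sets can have best-response cycles, as Section VI shows, so the order of the moves matters. We first let agents enter resources until no entry is profitable, and then let them withdraw while vacancies are refilled. The first phase uses the rank potential of Ieong et al. [15]. The second follows a vacancy from resource to resource, as in [7], [8].

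**Theorem 1.** Suppose that every action set is admissible. From every profile there is an improvement path of length $O(N^3m^2)$ that ends at a pure equilibrium. Such a path can be computed in polynomial time.

*Proof.* Let $U_i$ be the ground set of $\mathcal A_i$. Call an agent a *switcher* if its structure is single-task and its current action is a singleton. Treat every other agent as a *selector* with a mandatory set $C_i$. For a single-task agent with a larger current action, this means that we freeze the agent for now and put $C_i=U_i=a_i$.

An agent *enters* $e\in U_i\setminus a_i$ by moving to $\{e\}$ if it is a switcher, and by adding $e$ if it is a selector. A selector *drops* $e\in a_i\setminus C_i$ by deleting it. By (1), an entry is improving exactly when $\pi_e(n_e(a)+1)>J_i(a)$, and a drop is improving exactly when $\pi_e(n_e(a))<J_i(a)$.

Suppose that no entry or drop is improving. Each switcher is then at a best response, by the averaging property. For a selector, $a_i$ maximizes $Q^\rho(\cdot,\ell^i)$ over the sets between $C_i$ and $U_i$ when $\rho=J_i(a)$, and the maximum is zero. By (1), none of these sets has a higher rate. We reach such a profile in two phases.

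*Phase 1.* Perform improving entries as long as possible. Let $\operatorname{rk}(e,k)\in\{1,\dots,Nm\}$ be the position of $\pi_e(k)$ in the increasing list of the distinct values $\pi_{e'}(k')$ with $k'\le N$. Every improving entry raises
$$
\sum_{e\in\mathcal E}\sum_{k=1}^{n_e(a)}\operatorname{rk}(e,k)
$$
by at least one. The phase therefore ends within $N^2m^2$ moves.

*Phase 2.* We maintain a reference load vector $\nu$, initially $n(a)$, and reference rates $\rho_i=J(a_i,\nu)$. Either $n(a)=\nu$, or the two vectors differ only in that $n_h(a)=\nu_h-1$ for one resource $h$, called the *vacancy*. We also maintain the invariant
$$
\pi_e(\nu_e+1)\le\rho_i\qquad\text{for all } i \text{ and all } e\in U_i\setminus a_i, \tag{2}
$$
which holds at the end of Phase 1. Repeat whichever of the following steps applies.

(a) There is no vacancy. If some selector has an improving drop, perform it, creating a vacancy. Otherwise stop.

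(b) There is a vacancy $h$, and some agent $j$ has $h\in U_j\setminus a_j$ and $\pi_h(\nu_h)>\rho_j$. Let $j$ enter $h$. The vacancy disappears if $j$ is a selector, and it passes to the former resource of $j$ if $j$ is a switcher.

(c) There is a vacancy $h$ and no such agent. Decrease $\nu_h$ by one.

The entry in (b) is improving, because $h\notin a_j$ gives $\rho_j=J_j(a)$, while $\nu_h=n_h(a)+1$.

In (a) and (b), the vector $\nu$ is unchanged. The mover's reference rate strictly increases, and all other reference rates stay the same. If the mover $i$ leaves a resource $e$, then after the move
$$
\pi_e(\nu_e)<\rho_i. \tag{3}
$$
Hence (2) is preserved. In (c), no reference rate decreases, and (2) holds for $h$ because the test in (b) failed.

Thus $\nu$ never increases and no $\rho_i$ ever decreases. By (3), an agent that leaves $e$ while $\nu_e=k$ cannot enter it again while $\nu_e=k$. There are therefore at most $N^2m$ departures and at most $N^2m+Nm$ entries. Step (c) occurs at most $Nm$ times. When the procedure stops, $\nu=n(a)$, no drop is improving, and by (2) no entry is improving.

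Only frozen agents can now have an improving deviation. If one does, the averaging property gives it an improving singleton. Move it there, so that it becomes a switcher, and repeat both phases. This happens at most $N$ times. All steps take polynomial time, and the total number of moves is $O(N^3m^2)$. ∎

Theorem 1 yields a learning rule with one Dinkelbach parameter per agent. At each step, a uniformly random agent $i$ sets $\rho_i=J_i(a)$. If some $S\in\mathcal A_i$ satisfies $Q^{\rho_i}(S,\ell^i)>0$, the agent moves to a uniformly random such $S$. We call this the *Dinkelbach improvement dynamics*.

**Corollary 1.** If every action set is admissible, the Dinkelbach improvement dynamics reaches a pure equilibrium almost surely from every initial profile.

*Proof.* By (1), the possible moves are exactly the improving deviations. The dynamics is thus a finite Markov chain whose absorbing states are the pure equilibria. By Theorem 1, an absorbing state is reachable from every state. This is the usual argument for weakly acyclic games [16]. ∎

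## IV. Nonexistence and Hardness for All Other Structures

By the averaging property, best responses are governed by the cone $K$ generated by $\{\chi_S:S\in\mathcal S\}$. Call an action *extreme* if it spans an extreme ray of $K$. Call two extreme actions *adjacent* if they span a two-dimensional face. The next lemma shows that inadmissibility can be seen on a single such face.

**Lemma 1.** If $\mathcal S$ is not admissible, it has adjacent extreme actions $A$ and $B$, not both singletons, with $|A\triangle B|\ge2$.

*Proof.* Suppose that there is no such pair. Every $u\in U$ lies in some extreme action, so $\mathcal S$ is single-task if all extreme actions are singletons.

Otherwise, consider any extreme action $A$ with $|A|\ge2$. Its neighbors are the sets $A\triangle\{u\}$ for $u$ in some set $D_A$. A polytope lies in the cone spanned by its edges at any vertex [17]. Applied to a cross-section of $K$, this shows that every $z\in K$ has the form
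$$
z=\lambda\chi_A+\sum_{u\in D_A\setminus A}\lambda_u\chi_{\{u\}}-\sum_{u\in D_A\cap A}\lambda_u\chi_{\{u\}},\qquad \lambda\in\mathbb R,\ \lambda_u\ge0.
$$
This has two consequences.

(i) Since every element of $U$ lies in some action, $U\setminus A\subseteq D_A$. Hence $A\cup\{u\}$ is extreme for every $u\in U\setminus A$.

(ii) Every $z\in K$ attains its maximum over $A$ at each element of $A\setminus D_A$.

Repeated use of (i) shows that $U$ is extreme. Put $C=U\setminus D_U$. This set is nonempty, since otherwise the identity $\sum_{u}\chi_{U\setminus\{u\}}=(|U|-1)\chi_U$ would contradict the extremality of $U$. By (ii), every action contains $C$. In particular, at most one action is a singleton, so (i) and (ii) hold at every extreme action.

Now let $A$ be an inclusion-minimal extreme action. Then $D_A\cap A=\emptyset$, so by (ii) every action contains all or none of $A$. If $u\in A\setminus C$, the action $U\setminus\{u\}$ violates this. Hence $A=C$. By (i), all sets between $C$ and $U$ are actions, so $\mathcal S$ is free-selection. ∎

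We use this face to make agents behave as logical gates. Call a vertex set $F$ of a digraph a *kernel* if, for every vertex $v'$,
$$
v'\in F\iff\text{there is no arc }(v,v')\text{ with }v\in F. \tag{4}
$$
This is the usual definition with the arcs reversed. Fraenkel [18] proved that deciding whether a kernel exists is NP-complete, even when all in-degrees and out-degrees are at most two.

**Theorem 2.** Fix a structure $\mathcal S$ that is not admissible, and consider games in which every action set is a copy of $\mathcal S$. Some such game with at most four agents has no pure equilibrium. Deciding whether such a game has a pure equilibrium is NP-complete.

*Proof.* Membership in NP is clear. Given a digraph with out-degrees at most two, possibly with loops, we construct a game that has a pure equilibrium exactly when the digraph has a kernel.

*Tuning.* Take $A$ and $B$ from Lemma 1, and write $w(S)=\sum_{u\in S}w_u$ for $w\in\mathbb R^U$. The vectors $w$ satisfying
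$$
w(A)=w(B)=0,\qquad w(S)<0\ \text{ for every other extreme action } S
$$
form a nonempty relatively open subset of $\{\chi_A,\chi_B\}^\perp$. Fix a rational such $w$ with $w_u\neq0$ whenever $\chi_{\{u\}}\notin\operatorname{span}\{\chi_A,\chi_B\}$.

Each resource will have positive *nominal values* $(\bar r,\bar t)$. An agent is *tuned to* $(\rho,\kappa)$, where $\rho,\kappa>0$, if its resource in each role $u$ satisfies
$$
\bar r-\rho\bar t=\kappa w_u. \tag{5}
$$
Roles not mentioned below are filled by private resources. For these we take $\bar t$ large and define $\bar r>0$ by (5).

At nominal values, a tuned agent earns $\rho$ from $A$ and $B$, and strictly less from every other extreme action. The actual values will be small perturbations of the nominal ones, so $A$ and $B$ still beat the other extreme actions at every profile. By the averaging property, every best response is then a nonnegative combination of $\chi_A$ and $\chi_B$. If the rates of $A$ and $B$ differ, the better one is the unique best response.

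*Case 1: $A\cap B\ne\emptyset$.* Choose $g\in A\cap B$ and distinct $e,f\in A\triangle B$. A vector in $\operatorname{span}\{\chi_A,\chi_B\}$ that vanishes at $g$ is a multiple of $\chi_A-\chi_B$. Hence $w_e,w_f\neq0$. After exchanging $e$ and $f$ if necessary, either $\operatorname{sgn}w_g\ne\operatorname{sgn}w_e$, or $w_e,w_f,w_g$ all have the same sign. Name the two actions so that $e\in A\setminus B$. A combination of $\chi_A$ and $\chi_B$ with two positive coefficients has distinct positive entries at $e$ and $g$, so it is not an action. Thus every best response is $A$ or $B$.

Create a resource $P_v$ for each vertex $v$. For each arc $(v,v')$, create a resource $X$ and two agents:

- a *reader*, with $P_v$ in role $g$ and $X$ in role $f$;
- a *writer*, with $X$ in role $f$ and $P_{v'}$ in role $e$.

One of these two classes will be tuned to $(1,\kappa)$ and the other to $(2,\kappa')$. If a resource has role $u$ for the first class and role $u'$ for the second, then (5) requires
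$$
\bar t=\kappa w_u-\kappa'w_{u'},\qquad \bar r=2\kappa w_u-\kappa'w_{u'}.
$$
These values are positive if $\operatorname{sgn}w_u>\operatorname{sgn}w_{u'}$. They are also positive if both weights are positive and $\kappa/\kappa'$ is large, or if both are negative and $\kappa/\kappa'$ is small.

Choose $\kappa/\kappa'$ large or small according to the sign of $w_f$, so that $X$ has positive values. If $w_e,w_f,w_g$ have the same sign, such a choice also serves $P_v$. Otherwise, assign the rate $1$ to the class whose role at $P_v$ has the larger sign. In both situations all nominal values are positive. Finally, take the time of the reader's private resource in role $e$ so large that the reader's total times satisfy $T_A>T_B$.

All actual times are nominal. For small $\eta>0$, put $\gamma=\eta(1/T_B-1/T_A)$, and change the rewards as follows.

- Add $\eta$ at $P_v$ for loads at most the out-degree of $v$.
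- Add $\gamma T_B/4$ at $X$ for load one, and subtract it for larger loads.
- Add $\gamma T_A/2$ at the reader's private resource in role $e$.

Consider a profile in which everyone plays $A$ or $B$. Call $v$ *free* if no writer uses $P_v$. The readers of all arcs leaving $v$ use $P_v$, so its bonus is present exactly when $v$ is free. By (1), the reader of $(v,v')$ has
$$
J(A,\ell^i)-J(B,\ell^i)=\frac\gamma2-\gamma\,\mathbf 1[v\text{ is free}]+\xi,\qquad|\xi|\le\frac\gamma4 .
$$
It therefore strictly prefers $B$ if $v$ is free, and $A$ otherwise.

The writer receives the nominal reward of $P_{v'}$ whenever it uses that resource. It therefore prefers to use $X$ exactly when the reader does not. Since $X$ has role $f$ for both, the writer's best response is the action opposite to the reader's. When both agents best respond, the writer uses $P_{v'}$ exactly when $v$ is free.

*Case 2: $A\cap B=\emptyset$.* We may assume $|A|\ge2$. Vectors in $\operatorname{span}\{\chi_A,\chi_B\}$ are constant on $A$, so $w$ has no zero on $A$. Since $w(A)=0$, there are $e,f\in A$ with $w_e>0>w_f$. Choose $g\in B$.

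Any two resources $Y,Y'$ with $\bar r_Y/\bar t_Y>\bar r_{Y'}/\bar t_{Y'}$ can be joined by a tuned agent, called a *relay*, that has $Y$ in role $e$ and $Y'$ in role $f$. Indeed, (5) holds for both resources with
$$
\rho=\frac{\bar r_Y/|w_e|+\bar r_{Y'}/|w_f|}{\bar t_Y/|w_e|+\bar t_{Y'}/|w_f|},\qquad \kappa=\frac{\bar r_Y-\rho\bar t_Y}{w_e}>0. \tag{6}
$$
A relay uses both resources under $A$ and neither under $B$.

For each vertex $v$, create a *reader* tuned to $(1,1)$, with new resources. Use the same nominal values for all readers, and let $T_A,T_B$ be their total times. Call the reader's resource in role $g$ $P_v$. Assign its resources in roles $e$ and $f$ to the arcs leaving $v$, one per arc.

Consider an arc $(v,v')$ with assigned resource $X$. Create a resource $Y$ whose nominal ratio differs from that of $X$, and a resource $Z$ with nominal values $(M,1)$. Join the pairs $\{X,Y\}$, $\{Y,Z\}$, and $\{Z,P_{v'}\}$ by three relays. Let $\rho_1$ and $\rho_2$ be the rates (6) of the first two. The rate $\rho_1$ does not depend on $M$, whereas $\rho_2\to\infty$ as $M\to\infty$. Put
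$$
\epsilon=\frac{T_A}{4T_B},\qquad \epsilon'=\frac{\epsilon}{2\rho_1}.
$$
Fix $M$ larger than the nominal ratios of $Y$ and $P_{v'}$, and so large that $\rho_2\epsilon'>2$.

Let $\sigma$ equal $+1$ at load one and $-1$ at larger loads. Add $\sigma\epsilon\eta$, $2\sigma\eta$, and $\sigma\eta$ to the rewards of each $X$, $Z$, and $P_v$, respectively. Subtract $\sigma\epsilon'\eta$ from the time of each $Y$.

At its own rate $\rho$, each relay has $Q^\rho(B,\ell^i)=0$. For the three relays, $Q^\rho(A,\ell^i)/\eta$ equals
$$
\sigma_X\epsilon+\sigma_Y\rho_1\epsilon',\qquad \sigma_Y\rho_2\epsilon'+2\sigma_Z,\qquad 2\sigma_Z+\sigma_{P_{v'}},
$$
where the signs are evaluated at that relay's loads $\ell^i$. In each expression the first term strictly dominates. Hence each relay strictly prefers $A$ if its predecessor in the chain does not use their common resource, and $B$ otherwise.

Call $v$ *free* if no relay uses $P_v$. The reader of $v$ has
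$$
|J(A,\ell^i)-1|\le\frac{2\epsilon\eta}{T_A}=\frac{\eta}{2T_B},\qquad J(B,\ell^i)-1=\frac{\sigma_{P_v}\eta}{T_B}.
$$
It strictly prefers $B$ if $v$ is free, and $A$ otherwise. Best responses alternate along the chain. When all four agents best respond, the third relay therefore uses $P_{v'}$ exactly when $v$ is free.

*Conclusion of the reduction.* In both cases the number of agent types depends only on $\mathcal S$. A single sufficiently small rational $\eta$ therefore works for all digraphs. The construction takes polynomial time and satisfies Assumption 1.

At a pure equilibrium, the free vertices satisfy (4). Conversely, given a kernel $F$, let the agents attached to $v$ and to its outgoing arcs act as prescribed above, treating $v$ as free exactly when $v\in F$. By (4), the set of free vertices is then $F$, so every agent best responds. This proves NP-hardness.

A single vertex with a loop has no kernel. It gives a game with two agents in Case 1 and four agents in Case 2. ∎

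Combining the two directions gives the classification.

**Theorem 3 (Classification).** Let $\mathfrak F$ be a nonempty collection of action structures. Consider all games satisfying Assumption 1 whose action sets are copies of members of $\mathfrak F$. The following are equivalent.

1. Every member of $\mathfrak F$ is admissible.
2. In every such game, the Dinkelbach improvement dynamics reaches a pure equilibrium almost surely from every profile.
3. Every such game has a pure equilibrium.
4. Every such game with at most four agents has a pure equilibrium.

If these conditions hold, an equilibrium is computable in polynomial time. If they fail, deciding existence is NP-complete for explicitly listed action sets.

*Proof.* Corollary 1 gives $1\Rightarrow2$, the implications $2\Rightarrow3\Rightarrow4$ are immediate, and Theorem 2 gives $4\Rightarrow1$. The complexity statements follow from Theorems 1 and 2, since an equilibrium can be verified by scanning the listed actions. ∎

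**Remark 1.** Simple task constraints already remove the guarantee. Choosing exactly $k$ of $M$ tasks is inadmissible for $2\le k<M$. Adding at most $k$ of $M$ optional tasks to a nonempty mandatory set is inadmissible for $1\le k<M$.

## V. Approximate Equilibria for Arbitrary Action Sets

We now allow arbitrary action sets and instead limit how quickly congestion degrades a resource.

**Assumption 2.** Every action contains at most $s$ resources, where $s\ge2$ is an integer. Moreover, there are $p,q\ge0$ with $d:=p+q>0$ such that, for every $e$ and all $1\le k\le k'$,
$$
t_e(k')\le(k'/k)^p\,t_e(k),\qquad r_e(k')\ge(k/k')^q\,r_e(k).
$$

Polynomial times of degree $p$ with nonnegative coefficients satisfy the first inequality. Constant rewards have $q=0$, and a fixed prize shared equally has $q=1$.

We obtain an approximate equilibrium by rounding a mixed fixed point, as in the theory of Lipschitz games [19]. To make the error independent of $N$ and $m$, we combine the Beck–Fiala argument [20] with the Lovász local lemma. The latter is a known tool for rounding column-sparse programs [21].

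**Lemma 2.** Suppose that all actions have size at most $s\ge2$, and put $L=\lceil200\ln s\rceil$. Let $x_i$ be a probability distribution on $\mathcal A_i$ for each $i$, and let $\mu_e=\sum_i\sum_{S\ni e}x_{iS}$. There is a profile $a$, with each $a_i$ in the support of $x_i$, such that
$$
|n_e(a)-\mu_e|\le\mu_e/2+2L\qquad\text{for all }e.
$$

*Proof.* We first round $y=sx$ to integers. Suppose that $f>0$ coordinates of $y$ are nonintegral. Since $\sum_Sy_{iS}=s$, at most $f/2$ agents own such coordinates. Fewer than $f/2$ resources belong to the actions of more than $2s$ such coordinates. Hence some nonzero direction, supported on these coordinates, preserves every sum $\sum_Sy_{iS}$ and preserves $\sum_i\sum_{S\ni e}y_{iS}$ for each of these resources. Move in that direction until a coordinate becomes integral, and repeat.

Each coordinate stays in its initial unit interval, and zero coordinates stay zero. The sum for a resource changes only once at most $2s$ of its coordinates are nonintegral. Thus the final vector satisfies $|\hat\mu_e-\mu_e|\le2$, where $\hat\mu_e=\frac1s\sum_i\sum_{S\ni e}y_{iS}$.

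Give agent $i$ a total of $s$ tickets, of which $y_{iS}$ are labeled $S$. Each agent independently draws one of its tickets uniformly and plays the label. For each $e$, split the $s\hat\mu_e$ tickets whose labels contain $e$ into full blocks of $sL$ tickets and at most one smaller block. A block is *bad* if more than $3L/2$ of its tickets are drawn, or if it is full and fewer than $L/2$ are drawn.

The number of drawn tickets in a block is a sum of independent Bernoulli variables, one per agent. Its mean is at most $L$, with equality for full blocks. By the Chernoff bounds [22], a block is bad with probability at most $2\exp(-L/12)\le2s^{-16}$.

A block involves at most $sL$ agents, and each agent has tickets in at most $s^2$ blocks. Each bad event is therefore mutually independent of all but at most $s^3L-1$ others. The local lemma [22] states that events of probability at most $\varphi$, each mutually independent of all but $D$ others, can all be avoided if $\exp(1)\,\varphi\,(D+1)\le1$. Since $L\le200s$, this quantity is at most $1200s^{-12}<1$ here.

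When no block is bad,
$$
\frac{\hat\mu_e-L}{2}\le n_e(a)\le\frac{3(\hat\mu_e+L)}{2}.
$$
Together with $|\hat\mu_e-\mu_e|\le2$ and $L\ge6$, this proves the lemma. ∎

**Theorem 4.** Under Assumptions 1 and 2, every game has a $(1700\ln s)^{p+q}$-approximate pure equilibrium.

*Proof.* Extend $r_e$ and $t_e$ to $[1,\infty)$ by linear interpolation in log-log coordinates. This preserves monotonicity and the inequalities of Assumption 2. For a mixed profile $x$, define
$$
\lambda_e(x)=\max\{1,\ \mu_e/2-2L\},
$$
with $\mu_e$ and $L$ as in Lemma 2. The rates $J(S,\lambda(x))$ are continuous in $x$. By Kakutani's theorem, there is an $x$ such that each $x_i$ is supported on maximizers of $J(\cdot,\lambda(x))$ over $\mathcal A_i$. Write $\lambda=\lambda(x)$, and round $x$ to $a$ by Lemma 2.

Since $\max\{1,n_e(a)\}\le\ell^i_e\le n_e(a)+1$ and $\mu_e\le2\lambda_e+4L$, we have
$$
\lambda_e\le\ell^i_e\le3\lambda_e+8L+1\le(8L+4)\lambda_e .
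$$
Hence, for every $S\in\mathcal A_i$,
$$
J(S,\ell^i)\le J(S,\lambda)\le J(a_i,\lambda)\le(8L+4)^{d}J(a_i,\ell^i).
$$
Finally, $8L+4\le1700\ln s$. ∎

The logarithm is necessary. In the next construction, agents that only approximately optimize still copy a bit string well enough for one of its bits to be recovered by a majority vote. The recovered bit then forces its owner to deviate. We make influences one-directional by geometric scaling, a device used in [13], [23].

**Theorem 5.** Let $p,q\ge0$ with $d=p+q>0$, and let $h\ge1$ be an integer. There is a game with at most $2^{6h}$ resources, with $r_e(k)=\bar r_ek^{-q}$ and $t_e(k)=\bar t_ek^p$ for positive constants $\bar r_e,\bar t_e$, that has no $h^{p+q}$-approximate pure equilibrium.

*Proof.* Give each resource a level $\theta_e\in\{0,\dots,4\}$ and a weight $c_e>0$. For a large parameter $W$, set
$$
r_e(k)=W^{\theta_e}c_e^{-d}k^{-q},\qquad t_e(k)=W^{\theta_e}k^p.
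$$
Every action will have a unique resource of highest level, called its *lead*. Define the *cost* to agent $i$ of an action with lead $e$ as $c_e\ell^i_e$. As $W\to\infty$, the rate of the action tends to its cost raised to the power $-d$.

There are finitely many profiles. It therefore suffices to show that at every profile some agent can reduce its cost by a factor strictly greater than $h$.

Put $M=4h-3$ and $V=h(h+1)$, and write $[M]=\{1,\dots,M\}$. All weights are $1$ unless stated otherwise. There are four kinds of agents.

- *Bit agents* $j\in[M]$ choose $b\in\{0,1\}$. The action consists of a level-3 lead $B_{j,b}$ and all resources $C_{k,y}$ with $y_j\ne b$.
- *Copy agents* $k\in[M]$ choose $y\in\{0,1\}^M$. The action consists of a level-2 lead $C_{k,y}$ and all resources $D_{j,l,z}$ with $z_k\ne y_j$.
- *Vote agents* $(j,l)\in[M]\times[V]$ choose $z\in\{0,1\}^M$. The action consists of a level-1 lead $D_{j,l,z}$ and the resources $E_{j,b,u}$ for all $u\in[h]$, where $b$ is the majority bit of $z$. We say that the agent votes for $b$.
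- *Return agents* $(j,b,u)\in[M]\times\{0,1\}\times[h]$ either *stay* or *leave*. Staying uses only the level-0 resource $E_{j,b,u}$. Leaving uses $B_{j,b}$ and a private level-4 lead of weight $h+1$.

Suppose that at some profile every agent's cost is at most $h$ times its minimum cost. Let $x\in\{0,1\}^M$ list the choices of the bit agents, and let $y^k$ be the choice of copy agent $k$.

A copy agent's cost for $y$ is $1+\operatorname{dist}(x,y)$, where $\operatorname{dist}$ is Hamming distance. Its minimum cost is $1$, so $\operatorname{dist}(x,y^k)\le h-1$ for all $k$. By averaging over the coordinates, there is a $j$ such that $y^k_j\ne x_j$ for at most $h-1$ indices $k$. Fix this $j$.

The cost of $z$ to vote agent $(j,l)$ is $1+\operatorname{dist}\bigl(z,(y^1_j,\dots,y^M_j)\bigr)$. Its choice is therefore within distance $h-1$ of that string. At most $2h-2<M/2$ entries of its choice differ from $x_j$, so all $V$ of these agents vote for $x_j$.

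For a return agent $(j,x_j,u)$, staying costs $V+1>h(h+1)$ and leaving costs $h+1$. All $h$ of these agents therefore leave. For a return agent $(j,1-x_j,u)$, staying costs $1$ and leaving costs $h+1$, so all of these stay.

Bit agent $j$ now has cost $h+1$, while its other action costs $1$. This is a contradiction.

The number of resources is
$$
2M+M2^M+MV2^M+4Mh\le M2^M(h+1)(h+2)\le2^{4h-1}h(h+1)(h+2)\le2^{6h}.
$$
This completes the proof. ∎

Thus, for $s\ge64$, the best factor guaranteed under Assumptions 1 and 2 lies between
$$
\bigl\lfloor\tfrac16\log_2s\bigr\rfloor^{p+q}\qquad\text{and}\qquad(1700\ln s)^{p+q}.
$$
The same proofs determine the threshold in the player-specific additive model of [7], [8].

**Corollary 2.** Consider congestion games with actions of size at most $s\ge2$, in which agent $i$ minimizes $\sum_{e\in a_i}c_{ie}(n_e(a))$. Suppose that each $c_{ie}$ is a polynomial with nonnegative coefficients and degree at most the integer $d\ge1$. There is always a profile at which no agent can reduce its cost by a factor greater than $(1700\ln s)^d$. For $s\ge64$, this can fail for the factor $\lfloor\frac16\log_2s\rfloor^d$.

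*Proof.* The costs are continuous and nondecreasing, and $c_{ie}(\Lambda k)\le\Lambda^dc_{ie}(k)$ for $\Lambda\ge1$. The proof of Theorem 4 therefore applies with minimizers in place of maximizers. For the lower bound, take the action sets of Theorem 5. Set $c_{ie}(k)=(c_ek)^d$ if $e$ is the lead of an action of $i$, and $c_{ie}=0$ otherwise. Each action then costs exactly the $d$th power of its cost in that proof. ∎

## VI. Numerical Examples

We illustrate the two sides of Theorem 3.

First, take three tasks $e_1,e_2,e_3$, each with reward $6$ and time $t(k)=k$. Agent $i$ must perform $e_i$ and a private task with reward and time $1$. It may also perform $e_{i+1}$, with indices modulo $3$. Its rates are as follows.

| | $i$ skips $e_{i+1}$ | $i$ adds $e_{i+1}$ |
|---|---|---|
| $i-1$ skips $e_i$ | $7/2$ | $13/4$ |
| $i-1$ adds $e_i$ | $7/3$ | $13/5$ |

Each agent's best response is to imitate its predecessor. Writing $1$ for adding the optional task, we obtain the best-response cycle
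$$
100\to110\to010\to011\to001\to101\to100 .
$$
The game therefore has no generalized ordinal potential [2]. Its action sets are free-selection, and every profile is at most one improving move away from one of the equilibria $000$ and $111$.

Second, take four resources with constant times $t_P=t_X=t_G=1$ and $t_E=3$. The rewards are
$$
r_P(1)=9,\quad r_P(2)=2,\qquad r_X(1)=3,\quad r_X(2)=1,\qquad r_E=9,\qquad r_G=1.
$$
Agent 1 combines $P$ with $E$ or $X$, and agent 2 combines $G$ with $P$ or $X$. The pairs $(J_1,J_2)$ are as follows.

| | $\{G,P\}$ | $\{G,X\}$ |
|---|---|---|
| $\{P,E\}$ | $(11/4,\ 3/2)$ | $(9/2,\ 2)$ |
| $\{P,X\}$ | $(5/2,\ 3/2)$ | $(5,\ 1)$ |

No profile is an equilibrium. Yet both action sets are the bases of a partition matroid, and by [5] the transformed game has a pure equilibrium for every common parameter $\rho$.

## VII. Conclusion

For positive rewards and times that do not improve with congestion, single-task and free-selection structures are exactly those that guarantee pure equilibria in reward-rate congestion games. On these structures, equilibria can be computed in polynomial time and are reached almost surely by agents with individual Dinkelbach parameters. On every other structure, deciding existence is NP-complete. Under bounded elasticity, arbitrary actions of size at most $s$ admit approximate equilibria with optimal factor $(\Theta(\log s))^{p+q}$. Our negative results allow agents to hold different action sets, so the corresponding questions for agents with one common action set remain open. We also do not know the expected convergence time of the Dinkelbach improvement dynamics.
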